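# THE Π-TEST OF OPTIMAL PERIODIC CONTROL FOR NONCOMPACT SEMIGROUPS

Claude

*Autonomous unpublished manuscript*

Abstract. The Π-test predicts from a second variation that an optimal steady state can be improved by periodic control. It is known to be correct for nonresonant semilinear systems in Hilbert space whose semigroup is compact. For every noncompact semigroup and every prescribed period we construct a nonresonant real analytic system for which the prediction is false.

For skew-adjoint generators with eigenfrequencies $\mu_n=O(n)$, as in wave equations, we construct a $C^\infty$ system with a nonlocal nonlinearity for which the test predicts an improvement, but no periodic process of any period achieves one. The exponent 1 is sharp: for $\mu_n=n^\kappa$ with $\kappa>1$, smooth data and an invertible linearization, the test is correct for almost every period.

## 1. INTRODUCTION

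Consider the problem

Minimize

(1.1) $\quad \frac1\tau\int_0^\tau g(y(t),u(t))\,dt\qquad$ s.t.

(1.2) $\quad y'(t)=Ay(t)+f(y(t),u(t))$,

(1.3) $\quad y(0)=y(\tau)$,

(1.4) $\quad u:[0,\tau]\to\Omega$ strongly measurable.

Here $A$ generates a strongly continuous semigroup $T(t)$ on a real Hilbert space $Y$, solutions are mild solutions, and $\Omega$ is a bounded closed convex neighbourhood of $0$ in a Banach space $U$. A pair satisfying (1.2)–(1.4) is a *$\tau$-periodic process*, and (1.1) is its *cost*.

Let $f,g$ be of class $C^2$ and vanish at $(0,0)$. The steady state $(0,0)$ is *locally proper for the period $\tau$* if there are $\tau$-periodic processes of negative cost and arbitrarily small supremum norm. Put $B=\partial_yf(0,0)$, $b=\partial_uf(0,0)$ and $L=A+B$. If the steady state is optimal among steady states and $0$ lies in the resolvent set $\rho(L)$, there is a unique $y^*\in\mathcal D(A^*)$ for which

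$$H(y,u):=g(y,u)+\langle y^*,f(y,u)\rangle+\langle A^*y^*,y\rangle$$

satisfies $DH(0,0)=0$. After complexification define, for $i\omega\in\rho(L)$,

$$\Pi(\omega,v):=D^2H(0,0)(X,\overline X),\qquad X=((i\omega-L)^{-1}bv,\;v).$$

The Π-test asserts that $\Pi(\omega,v)<0$ implies local properness for $\tau=2\pi/\omega$. For ordinary differential equations it is due to Bittanti, Fronza and Guardabassi [4] and to Bernstein and Gilbert [1]. For retarded systems, where the nonlinearity has finite dimensional range, see [6]. In Hilbert space it is contained in a theorem of Colonius [5, Theorem 3.6], who assumes that $T(t)$ is compact for $t>0$ and that

(1.5) $\quad z'=Lz$ has no nonzero $\tau$-periodic solution.

We ask how far compactness can be weakened. Section 2 reduces the construction of examples to a model system. Section 3 shows that for a fixed period compactness is necessary if the test is to hold for all analytic data. One may still hope to save the test by changing the period slightly. The main result, Theorem 4.4, rules this out for $C^\infty$ data when the frequencies of $A$ are at least as dense as those of a string. Section 5 shows that the hope is justified when $A$ is skew-adjoint and its spectral gaps grow like a power. For the wave, Schrödinger and plate operators on bounded domains this settles, in every dimension, whether the test with free period holds for all smooth data (Corollary 5.4).

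For linear systems, periodic forcing without periodic response is well studied; see Prüss [12]. The closest result known to us is that of Muha, Schwarzacher and Webster [10]. For strongly stable systems whose resolvent exists but is not polynomially bounded on $i\mathbb R$, they find a dense $G_\delta$ set of periods, each admitting some smooth forcing without periodic response. A counterexample to the Π-test needs more, since one system must defeat every improving control, and in Section 4 every period too. In the opposite direction, small divisor theory yields periodic solutions of Hamiltonian wave equations for large sets of periods [2,3,7]. Our examples are neither Hamiltonian nor local in space, and we make no claim of failure for pointwise nonlinearities.

## 2. FREQUENCY SEQUENCES AND A MODEL SYSTEM

We regard the space $\ell^2$ of complex sequences as a real Hilbert space.

**Definition 2.1** A sequence $\mu_n\ge0$, $n\ge1$, is a *frequency sequence* of $A$ if there are bounded real linear maps $M,K:Y\to\ell^2$, with $M$ surjective, such that

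(2.1) $\quad (MAy)_n=i\mu_n(My)_n+(Ky)_n,\qquad y\in\mathcal D(A).$

If $A$ is skew-adjoint with compact resolvent and $\dim Y=\infty$, its *eigenfrequencies* are the $\mu_n>0$ with $i\mu_n$ an eigenvalue, listed increasingly with multiplicity. They form a frequency sequence: take $K=0$ and $(My)_n=\langle y,e_n\rangle$ with orthonormal eigenvectors $e_n$.

**Proposition 2.2** If $T(t)$ is noncompact for some $t>0$, then $A$ has a frequency sequence. If the resolvent of $A$ is noncompact, one can take $\mu_n=0$.

*Proof:* It suffices to find $\mu_n\geq 0$, $c>0$ and complex vectors $e_n\in\mathcal D(A^*)$ with

(2.2) $\quad e_n\rightharpoonup0,\quad r_n:=(A^*+i\mu_n)e_n\rightharpoonup0,\quad |\mathrm{Re}(\alpha e_n)|\ge c|\alpha|$ for $\alpha\in\mathbb C$.

Indeed, along a subsequence the inner products between real and imaginary parts belonging to different indices have an arbitrarily small absolute sum. Then $(\alpha_n)\mapsto\sum\mathrm{Re}(\alpha_ne_n)$ and $(\alpha_n)\mapsto\sum\mathrm{Re}(\alpha_nr_n)$ are bounded on $\ell^2$, and the first is bounded below. Their adjoints $My=(\langle y,e_n\rangle)$ and $Ky=(\langle y,r_n\rangle)$ satisfy Definition 2.1.

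If the resolvent is noncompact, so is the embedding $\mathcal D(A^*)\subset Y$. Hence there are real unit vectors $a_n$ with $a_n\rightharpoonup0$ and $A^*a_n\rightharpoonup0$. We may assume $|\langle a_{2n},a_{2n+1}\rangle|\le1/2$. Take $e_n=a_{2n}+ia_{2n+1}$ and $\mu_n=0$.

Now let the resolvent be compact, and let $\beta$ exceed the growth bound of $T$. By You's theorem [13], a Hilbert space semigroup with $\|(\beta+i\mu-A)^{-1}\|\to0$ as $|\mu|\to\infty$ is norm continuous for $t>0$. A semigroup which is norm continuous for $t>0$ and has compact resolvent is compact [11, Theorem 2.3.3]. So there are $\mu_n\to\infty$ and unit vectors $e_n$ for which $r_n$ is bounded, say $r_n\rightharpoonup r$. Adding to $e_n$ the vector $(\beta-i\mu_n-A^*)^{-1}r$, which tends to $0$, we achieve $r_n\rightharpoonup0$.

For $y\in\mathcal D(A)$ the numbers $i\mu_n\langle y,e_n\rangle=\langle Ay,e_n\rangle-\langle y,r_n\rangle$ are bounded, so $e_n\rightharpoonup0$. Finally, for $t_n=\pi/(2\mu_n)$, variation of constants gives $T(t_n)^*e_n=-ie_n+o(1)$. Thus

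$$\mathrm{Im}(\alpha e_n)=T(t_n)^*\mathrm{Re}(\alpha e_n)+o(1)|\alpha|.$$

Since $|e_n|\to1$, the last condition in (2.2) holds for large $n$. □

**Definition 2.3** A problem *passes the test at $\omega$* if:

- $U=\mathbb R$, $\Omega=[-1,1]$, $g$ is a continuous quadratic form in $y$, and $f(y,u)=By+bu+f_1(y)$ with $f_1(0)=0$, $Df_1(0)=0$;
- $(0,0)$ is the only optimal steady state, and $e^{tL}y\to0$ as $t\to\infty$ for every $y$;
- $0,i\omega\in\rho(L)$ and $\Pi(\omega,1)<0$.

For such a problem $y^*=0$, and (1.5) holds for every $\tau$.

Fix a frequency sequence. Write $\xi\in\ell^2$ as $\xi=(x,z)$, where $x\in\mathbb R^4$ stands for the first two complex coordinates and $z=(z_n)_{n\ge3}$. The model system is

(2.3) $\quad x=(w,w',w'',w'''),\qquad (d/dt+1)^4w=u$,

(2.4) $\quad z_n'=(i\nu_n-\varepsilon_n)z_n+F_n(\xi),\qquad n\ge3.$

We are free to choose $\nu_n\in[\mu_n+2,\mu_n+4]$, $\varepsilon_n\in(0,1]$ and a smooth map $F=(0,0,F_3,F_4,\dots):\ell^2\to\ell^2$ with $DF(0)=0$ and $F(0,z)=0$. The running cost is

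$$q(x)=(x_3+x_1)^2+(x_4+x_2)^2-\theta^2x_1^2,\qquad\theta=1/30.$$

By Parseval's identity, a solution of period $2\pi/\omega$ has the cost

(2.5) $\quad \sum_{k\in\mathbb Z}p(k\omega)|\hat w(k)|^2,\qquad p(\nu):=(1+\nu^2)(1-\nu^2)^2-\theta^2.$

**Lemma 2.4** Let $M^+$ be a bounded right inverse of $M$. There is a problem with generator $A$ and $f_1(y)=M^+F(My)$ which passes the test at $\omega=1$ and has the following properties. For each periodic process, $\xi=My$ is a periodic solution of the model with the same cost. Each nonzero periodic process with constant $w$ has positive cost.

*Proof:* Write the model as $\xi'=\Lambda\xi+b_0u+F(\xi)$. The operator $\Lambda_0=\Lambda-\mathrm{diag}(i\mu_n)$ is bounded. Let $g(y,u)$ be the value of $q$ at the $x$-part of $My$, and put

$$b=M^+b_0,\qquad B=M^+(\Lambda_0M-K)-c(I-M^+M).$$

By (2.1), $ML=\Lambda M$ on $\mathcal D(A)$, hence $Me^{tL}=e^{t\Lambda}M$. So $M$ maps processes to solutions of the model, and $\ker M$ is invariant under $e^{tL}$.

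On $\ker M$ the constant $c$ only contributes a factor $e^{-ct}$. Choose it so that $\|e^{L}(I-M^+M)\|\le1/2$. Then the semigroup is exponentially stable on $\ker M$, and every solution of $y'=Ly$ satisfies

$$|y(t+1)|\le C|My(t)|+|y(t)|/2.$$

As $e^{t\Lambda}\to0$ strongly, $y(t)\to0$.

The points $\lambda=0,i$ belong to $\rho(\Lambda)$, because $\nu_n\ge2$. They also belong to the resolvent set of the part of $L$ in $\ker M$. Hence $\lambda-L$ is injective. Since $M$ intertwines the resolvents at large real points, it maps $\mathcal D(L)$ onto $\mathcal D(\Lambda)$. So $(\lambda-L)y=h$ can be solved first modulo $\ker M$ and then exactly. Thus $0,i\in\rho(L)$, and $\Pi(1,1)=2p(1)|1+i|^{-8}<0$.

If $w$ is constant, the cost is $(1-\theta^2)w^2$. If $w=0$, then $u=0$ and $f_1(y)=0$, so $y$ is a periodic solution of $y'=Ly$ and vanishes. In particular, $(0,0)$ is the only optimal steady state. □

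## 3. LOCAL PROPERNESS FOR A FIXED PERIOD

**Theorem 3.1** Let $\tau>0$ and suppose that $T(t)$ is noncompact for some $t>0$. Then there is a problem which passes the test at $2\pi/\tau$ and in which every nonzero $\tau$-periodic process has positive cost. The map $f$ is real analytic, and each of its derivatives is bounded on bounded sets.

*Proof:* After rescaling time, $\tau=2\pi$. Take a frequency sequence from Proposition 2.2, choose integers $\nu_n\in[\mu_n+2,\mu_n+4]$, and put

$$N_n=n\nu_n^2,\qquad\varepsilon_n=e^{-nN_n},\qquad F_n(\xi)=\varepsilon_n\big(e^{N_nx_1}-1-N_nx_1\big).$$

Then $F$ extends to an entire function of $x_1$ with values in $\ell^2$. By Lemma 2.4 it remains to exclude a $2\pi$-periodic solution of the model with nonconstant $w$ and cost $\le0$.

For integers $k\ne\pm1$ one has $p(k)\ge(1+k^2)^3/4$. So (2.5) would give

$$\sum_{k\ne\pm1}(1+k^2)^3|\hat w(k)|^2\le8\theta^2|\hat w(1)|^2 .$$

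After a time shift, $w=a(\cos t+r(t))$ with $a>0$, and the Cauchy–Schwarz inequality gives $|r|,|r'|,|r''|\le3\theta=1/10$. Then $w''<0$ on $[-1,1]$, and $w(t)<w(0)$ for $1\le|t|\le\pi$. Hence $w$ attains its maximum $m>0$ at a single point $t_*$ modulo $2\pi$, and

$$m-C(t-t_*)^2\le w(t)\le m-c(t-t_*)^2,\qquad|t-t_*|\le\pi .$$

Using $\cos\sigma\ge1-\sigma^2/2$, we obtain

$$\Big|\int_0^{2\pi}e^{N_nw(t)}e^{-i\nu_nt}dt\Big|\ge e^{N_nm}N_n^{-1/2}\big(c'-C'\nu_n^2/N_n\big).$$

By (2.4), $\hat z_n(\nu_n)$ equals the $\nu_n$-th Fourier coefficient of $e^{N_nw}-1-N_nw$. Since $\nu_n^2/N_n=1/n$, it follows that $|\hat z_n(\nu_n)|\to\infty$. This contradicts the boundedness of $\xi$. □

Remark: Together with [5, Theorem 3.6], this shows that for a given $\tau$ the Π-test is valid for all data satisfying (1.5) if and only if $T(t)$ is compact for all $t>0$.

## 4. FAILURE OF THE TEST FOR ALL PERIODS

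In this section we assume that $A$ has a frequency sequence with

(4.1) $\quad\sum_n(1+\mu_n)^{-\alpha}=\infty\quad$ for every $\alpha<1$.

This holds if $\mu_n=O(n)$, and hence whenever the resolvent of $A$ is noncompact.

We shall arrange the modes $z_n$ in chains, so that every period is nearly resonant with all members of some chain. Once per period a short pulse excites the first member and couples each member to the next. The pulses must be weak for $F$ to be smooth, but a long chain makes up for this.

**Lemma 4.1** Let $j\ge1$, $m=4j+16$, $N=(2j+4)m+1$, and let $E$ be a finite set of indices. For arbitrarily large integers $G$ the following holds with $\delta=G^{-2j-5}$. There are $G^{m-1}$ disjoint $N$-tuples of indices outside $E$, called chains, and numbers $\nu_n\in[\mu_n+2,\mu_n+4]$ for their members, such that:

(a) within each chain the $\nu_n$ are at most $G^m+4$ and differ by at most $G+2$;

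(b) for every $\omega\in[1/j,2]$ there is a chain all of whose members satisfy $\mathrm{dist}(\nu_n,\omega\mathbb Z)\le\delta$.

*Proof:* For infinitely many $G$, at least $G^{m-1/2}$ of the $\mu_n$ lie in $[0,G^m)$. Otherwise their counting function would be $O(\lambda^{1-1/(2m)})$, contrary to (4.1). Cut $[0,G^m)$ into intervals of length $G$ and form $N$-tuples within each interval. For large $G$ this gives at least

$$(G^{m-1/2}-|E|-NG^{m-1})/N\ge G^{m-1}$$

tuples, of which we keep $G^{m-1}$. Property (a) holds for any admissible choice of the $\nu_n$.

Consider one chain, taken from $[\mu,\mu+G)$. For $\omega\in[1/j,2]$ let $\mu+s(\omega)$ be the least multiple of $\omega$ which is $\ge\mu$. Divide $[0,2]^2$ into $Q=4G^{4j+14}$ squares of side $\delta G^{-2}$. Given $\omega'$, we can choose admissible values $\nu_n=\mu+s(\omega')+k_n\omega'$ with integers $0\le k_n\le j(G+4)$. Whenever $(\omega,s(\omega))$ lies in the same square as $(\omega',s(\omega'))$, all members then satisfy

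$$\mathrm{dist}(\nu_n,\omega\mathbb Z)\le(1+j(G+4))\,\delta G^{-2}\le\delta/2 .$$

Thus one chain can be tuned, with error $\delta/2$, to at least the fraction $1/Q$ of any finite subset of $[1/j,2]$.

Take a $\delta G^{-m-1}$-dense subset of $[1/j,2]$ with at most $G^{2m}$ points. Tune the $G^{m-1}=QG/4$ chains in turn, each to as many of the remaining points as possible. At most $G^{2m}e^{-G/4}<1$ points are left over. Passing from a point of this subset to a neighbouring $\omega$ moves the relevant multiples by at most $j(G^m+5)\delta G^{-m-1}\le\delta/2$. This proves (b). □

Write $\mathrm{av}(h)$ for the mean of a periodic function. All sectors have vertex $0$.

**Lemma 4.2** Let $h$ be continuous and $\tau$-periodic with values in a sector of half-angle $\pi/3$. Let $\zeta$ be a $\tau$-periodic solution of $\zeta'=-d\zeta+h$, where $|d|\le2\delta$ and $\delta\tau\le1/30$. Then $\zeta$ takes values in a sector of half-angle $\pi/6$, and $\min|\zeta|\ge\mathrm{av}(|h|)/(6\delta)$.

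*Proof:* Put $\zeta_0=\mathrm{av}(\zeta)$ and $e=\max|\zeta-\zeta_0|$. Then

$$\mathrm{av}(|h|)\le2|\mathrm{av}(h)|=2|d\zeta_0|\le4\delta|\zeta_0|.$$

Hence $e\le\tau\,\mathrm{av}(|\zeta'|)\le6\delta\tau(|\zeta_0|+e)$, so $e\le|\zeta_0|/4$. Both claims follow. □

Several pulses within one period could cancel each other. The next lemma avoids this. A *gate* is a pair $(\xi^*,r)$, where $\xi^*=(x^*,z^*)$ belongs to a fixed countable dense subset of $\ell^2$, $r>0$ is rational, and $|x_2^*|>2r$. A periodic solution *passes the gate once* if, modulo its period, exactly one time $t_0$ satisfies

$$x_1(t_0)=x_1^*,\qquad|\xi(t_0)-\xi^*|\le2r,$$

and if moreover $|\xi(t_0)-\xi^*|<r$.

**Lemma 4.3** Suppose the model has a periodic solution with nonconstant $w$ and cost $\le0$. Then it has a solution of some period $\tau\ge\pi$ which passes some gate once.

*Proof:* Choose $t_*$ with $x_2(t_*)\ne0$. Since $x_1'=x_2$, the closed set $\{t:\xi(t)=\xi(t_*)\}$ is discrete. It cuts one period into finitely many loops, each of which extends to a periodic solution. One of them has cost $\le0$, and we keep only this one. After a time shift, it takes the value $\xi(t_*)$ only at $t_*$ modulo its period $\tau$. By (2.5), $p(2\pi k/\tau)\le0$ for some $k$. As $p(\nu)>0$ for $\nu=0$ and for $|\nu|\ge2$, we get $\tau\ge\pi$.

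Let $J$ be an open interval around $t_*$ on which $x_2\ne0$. By compactness there is a rational $r>0$ with $3r<|x_2(t_*)|$ and $|\xi(t)-\xi(t_*)|>3r$ for $t\notin J+\tau\mathbb Z$. Since $x_1$ is strictly monotone on $J$, every $\xi^*$ in the dense set close enough to $\xi(t_*)$ gives a gate which is passed once. □

**Theorem 4.4** Assume (4.1), and let $k\ge1$ and $\eta>0$. There is a problem which passes the test at $\omega=1$ and in which every nonzero periodic process, of any period, has positive cost. The map $f_1$ is of class $C^\infty$, each of its derivatives is bounded on $Y$ and vanishes at $0$, and $\|f_1\|_{C^k}\le\eta$.

*Proof:* *Pulses.* For each gate fix a smooth radial cutoff $\varphi:\ell^2\to[0,1]$ which equals $1$ for $|\xi-\xi^*|\le r$ and $0$ for $|\xi-\xi^*|\ge2r$. Fix a smooth $\psi:\mathbb R\to[0,1]$ which equals $1$ on $[-\frac12,\frac12]$ and vanishes outside $[-1,1]$. For $S\ge1$ put

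$$\Phi_S(\xi)=\varphi(\xi)\,\psi(S(x_1-x_1^*)).$$

Suppose $\xi(t)$ passes the gate once. On the compact set of times, modulo $\tau$, with $|\xi(t)-\xi^*|\le2r$, the function $x_1(t)-x_1^*$ has only the zero $t_0$, and this zero is simple. Therefore, for large $S$,

(4.2) $\quad\Phi_S(\xi(t))=0$ if $\mathrm{dist}(t,t_0+\tau\mathbb Z)>C/S$, $\qquad\mathrm{av}(\Phi_S(\xi))\ge c/S$.

Here $c,C>0$ depend only on the solution and the gate.

*Construction.* List the gates in a sequence indexed by $j\ge k$ in which each occurs infinitely often. At stage $j$ apply Lemma 4.1, with $E$ consisting of $1,2$ and the indices used earlier. For each chain $(n_1,\dots,n_N)$ of this stage put $\varepsilon_{n_l}=\delta$ and, using the $j$-th gate,

$$F_{n_1}(\xi)=G^{-(2j+1)m}\,\Phi_{G^{2m}}(\xi),\qquad F_{n_{l+1}}(\xi)=G^{-2j-1}\,\Phi_{G^2}(\xi)\,z_{n_l}\quad(1\le l<N).$$

For indices $n\ge3$ which are never used put $\nu_n=\mu_n+2$, $\varepsilon_n=1$, $F_n=0$.

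The $G^{m-1}$ chains are disjoint, and $z$ is bounded on the support of $\varphi$. So the components of stage $j$ form a map $\ell^2\to\ell^2$ with bounded derivatives of all orders, whose $C^j$-norm is at most

$$C_j\big(G^{(m-1)/2}G^{-m}+G^{-1}\big).$$

The constant $C_j$ depends only on $j$ and the gate. Choose $G=G_j\ge j$ so large that this norm is below $\eta'2^{-j}$. Then the sum $F$ of the stages converges in every $C^j$-norm. Each stage vanishes near the hyperplane $x_2=0$, so $F$ and all its derivatives vanish on that hyperplane. For small $\eta'$, Lemma 2.4 gives a problem whose $f_1$ has the asserted properties.

*Absence of improving processes.* Suppose a nonzero periodic process has cost $\le0$. Lemmas 2.4 and 4.3 give a solution $\xi$ of period $\tau=2\pi/\omega$, with $\omega\le2$, which passes some gate once. Let $j$ be a large stage belonging to this gate, so that $1/j\le\omega$ and $\delta\tau\le1/30$.

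By Lemma 4.1(b) there are a chain of this stage and numbers $\sigma_l\in\omega\mathbb Z$ with $|\nu_{n_l}-\sigma_l|\le\delta$. The functions $\zeta_l=e^{-i\sigma_lt}z_{n_l}$ are $\tau$-periodic and satisfy $\zeta_l'=-d_l\zeta_l+h_l$, where $|d_l|\le2\delta$ and

$$h_1=G^{-(2j+1)m}\Phi_{G^{2m}}(\xi)\,e^{-i\sigma_1t},\qquad h_{l+1}=G^{-2j-1}\Phi_{G^2}(\xi)\,e^{-i(\sigma_{l+1}-\sigma_l)t}\zeta_l .$$

By (4.2) and Lemma 4.1(a), the argument of each exponential varies by $O(1/G)$ on the support of the pulse that multiplies it. The constant is independent of $j$, so for large $j$ this variation is below $\pi/6$. Hence Lemma 4.2 applies successively to $l=1,\dots,N$. For large $j$ it yields

$$\min|\zeta_1|\ge\frac{c}{6\delta}G^{-(2j+3)m}\ge G^{-(2j+3)m},$$

$$\min|\zeta_{l+1}|\ge\frac{c}{6\delta}G^{-2j-3}\min|\zeta_l|\ge G\min|\zeta_l| .$$

Since $N-1=(2j+4)m$, we obtain $|\xi(0)|\ge|\zeta_N(0)|\ge G^m\ge j$. This holds for arbitrarily large $j$, a contradiction. □

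Remark: Replacing $f_1$ by $0$ gives a linear system in which $u=a\cos t$ has a periodic response of cost $a^2\Pi(1,1)/4<0$. The two problems have the same Taylor series at the steady state. So no condition on higher derivatives at the steady state can distinguish them.

Remark: Let $A$ be skew-adjoint and injective with compact resolvent, and use its eigenfrequencies. Then $L$ is similar to $\Lambda$. In the first step of Lemma 4.1 one may count only the $\mu_n\ge G^{m/2}$, since the argument needs only counts in dyadic intervals. This gives $\varepsilon_n\ge(1+\mu_n)^{-1}$, and hence $\|(i\sigma-L)^{-1}\|=O(1+|\sigma|)$. The linearized system then has a periodic response to every smooth periodic forcing. In contrast to [10], the obstruction is purely nonlinear.

## 5. GROWING GAPS AND ALMOST ALL PERIODS

We now show that the exponent 1 in (4.1) cannot be lowered. Assume:

(5.1) $A$ is skew-adjoint with compact resolvent, and its eigenfrequencies satisfy $\mu_{n+1}-\mu_n\ge\mu_n^\gamma$ for some $\gamma\in(0,1]$ and all large $n$;

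(5.2) $(0,0)$ is an optimal steady state, $0\in\rho(L)$, and $f$ is $C^\infty$ near $(0,0)$.

The splitting into regular and well separated singular Fourier modes used below goes back to Craig and Wayne [7]. The idea of replacing Newton's method by ordinary iteration with a smoothing remainder appears in Delort [8]. We give a full proof because $f$ has no Hamiltonian or local structure.

The spectrum of $L$ is discrete. So only countably many $\omega>0$ are *resonant*, meaning that $ik\omega\notin\rho(L)$ for some integer $k$. Fix a nonresonant $\omega_0$ and a $v$ with $\Pi(\omega_0,v)<0$. Let $\chi:\mathbb R\to[0,1]$ be even and Lipschitz, with $\chi(\sigma)=1$ for $|\sigma|\le\omega_0/8$ and $\chi(\sigma)=0$ for $|\sigma|\ge\omega_0/4$.

Put $\mu_{-n}=-\mu_n$ and $r_0=\|B\|+\omega_0+2$. Choose $n_0\ge2$ so that, for $|n|\ge n_0$, the eigenvalue $i\mu_n$ is simple and has distance more than $2r_0$ from the rest of the spectrum of $A$. By the Neumann series,

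(5.3) $\quad\|(\lambda-A-tB)^{-1}\|\le1\quad$ if $0\le t\le1$ and $\mathrm{dist}(\lambda,\mathrm{spec}\,A)\ge\|B\|+1$.

By homotopy in $t$, the disc $|\lambda-i\mu_n|\le r_0$ contains exactly one eigenvalue $\lambda_n$ of $L$. Its Riesz projection $P_n$ has rank one and norm at most $r_0$, and $|\lambda_n-i\mu_n|\le\|B\|$. With $\beta_n=\mathrm{Im}\,\lambda_n$ define

$$R^1(\sigma)=\sum_{|n|\ge n_0}\frac{\chi(\sigma-\beta_n)}{i\sigma-\lambda_n}P_n,\qquad R^0(\sigma)=(i\sigma-L)^{-1}-R^1(\sigma),$$

$$S(\omega)=\{k\in\mathbb Z:\ |k\omega-\beta_n|<\omega_0/4\text{ for some }|n|\ge n_0\}.$$

The $\beta_n$ are more than $2\omega_0$ away from each other and from $0$. In particular, $k\in S(\omega)$ determines $n$.

**Lemma 5.1** There is an interval $I\subset[\frac34\omega_0,\frac54\omega_0]$ around $\omega_0$ on which $\Pi(\cdot,v)<0$ and such that, for $\omega,\omega'\in I$:

(a) $\|R^0(k\omega)\|\le C$ and $\|R^0(k\omega)-R^0(k\omega')\|\le C|k||\omega-\omega'|$ for all $k\in\mathbb Z$;

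(b) if $k\ne l$ lie in $S(\omega)\cup S(\omega')$ and $|k||\omega-\omega'|\le\omega_0/24$, then $|k-l|\ge c|k|^\gamma$.

Moreover, $|k|\ge2$ for $k\in S(\omega)$.

*Proof:* The function $(\lambda-L)^{-1}-(\lambda-\lambda_n)^{-1}P_n$ is holomorphic in the $n$-th disc and uniformly bounded on its boundary. By Cauchy's estimates, $R^0$ extends to a function which is bounded and Lipschitz on $|\sigma-\mu_n|\le r_0-1$, uniformly in $n$. Between these intervals $R^1=0$ and (5.3) applies. This gives (a) for large $|k|$. For the finitely many other $k$ it holds on a small $I$, because $\omega_0$ is nonresonant.

In (b) we may assume $|l|\le2|k|$. Then $k\omega$ and $l\omega$ lie within $\omega_0/3$ of numbers $\beta_n$ and $\beta_{n'}$. As $\omega>2\omega_0/3$, we have $n\ne n'$, and (5.1) gives the claim. The last statement follows from $|\beta_n|>2\omega_0$. □

For $2\pi$-periodic $Y$-valued functions put $|h|_r^2=\sum(1+|k|)^{2r}|\hat h(k)|^2$. Fix an integer $s\ge20+10/\gamma$. Let $u(t)=a\,\mathrm{Re}(ve^{it})$ with $a>0$ small, let $f_2(y,u)=f(y,u)-By-bu$, and let $R^0_\omega$ be the Fourier multiplier with symbol $R^0(k\omega)$. Constants below are independent of $a$, $k$ and $\omega\in I$.

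**Lemma 5.2** For small $a$ and $|\zeta|_s\le a$, the equation

(5.4) $\quad y=R^0_\omega(bu+f_2(y,u))+\zeta$

has a unique solution in a ball $|y|_1\le Ca$. Put $\Psi(\zeta,\omega)=f_2(y,u)$, and let $\Gamma_{kl}(\zeta,\omega)$ be the Fourier matrix of $\partial_\zeta\Psi$. Then:

(a) $|\Psi|_r\le Ca(a+|\zeta|_r)$ for integers $1\le r\le s+40$;

(b) $|\Psi(\zeta,\omega)-\Psi(\zeta,\omega')|_{s-1}\le Ca^2|\omega-\omega'|$;

(c) $\sum_l(1+|k-l|)^{s-3}\|\Gamma_{kl}\|\le Ca$;

(d) $\|\Gamma_{kk}(\zeta,\omega)-\Gamma_{kk}(\zeta',\omega')\|\le C\big(|\zeta-\zeta'|_1+a(1+|k|)|\omega-\omega'|\big)$.

*Proof:* The map $f_2$ and its first derivative vanish at $0$. The chain rule and the Gagliardo–Nirenberg inequalities therefore give the usual composition estimates (cp. [9]):

$$|f_2(y,u)|_r\le Ca(a+|y|_r)\quad\text{if }|y|_1=O(a),$$

$$|f_2(y,u)-f_2(\tilde y,u)|_r\le Ca|y-\tilde y|_r\quad\text{if }|y|_r,|\tilde y|_r=O(a).$$

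So the right side of (5.4) is a contraction in $|\cdot|_1$. The iterates starting from $0$, and hence their limit, satisfy $|y|_r\le C(a+|\zeta|_r)$. This gives (a). If $\tilde y$ belongs to $(\zeta',\omega')$, subtracting the two equations and using Lemma 5.1(a) yields

(5.5) $\quad|y-\tilde y|_r\le C(|\zeta-\zeta'|_r+a|\omega-\omega'|),\qquad1\le r\le s-1.$

This gives (b).

By the implicit function theorem, $\Gamma=V(\mathrm{Id}-R^0_\omega V)^{-1}$, where $V$ is multiplication by $\partial_yf_2(y(t),u(t))$. This function has $C^{s-1}$-norm $O(a)$. Therefore $V$ is $O(a)$ in the submultiplicative matrix norm

$$\sum_m(1+|m|)^{s-3}\sup_{k-l=m}\|V_{kl}\|,$$

and the Neumann series gives (c).

For (d), first change $V$. This changes $\Gamma$ by $O(|y-\tilde y|_1)$ in the operator norm on $L^2$, and (5.5) applies. Then change $R^0_\omega$. If $\Gamma^1,\Gamma^2$ are the operators before and after this step, their difference is $\Gamma^1(R^0_\omega-R^0_{\omega'})\Gamma^2$. Both obey (c), so the $(k,k)$ entry is $O(a^2(1+|k|)|\omega-\omega'|)$. □

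**Theorem 5.3** Assume (5.1) and (5.2). Then for almost every $\omega>0$ the following holds: if $\Pi(\omega,v)<0$ for some $v$, the steady state is locally proper for the period $2\pi/\omega$.

*Proof:* Countably many intervals $I$ as in Lemma 5.1 cover the nonresonant frequencies in question, so it suffices to treat one of them. Let $Z_\omega$ be the set of $Y$-valued $\zeta$ with $|\zeta|_s\le a$ and $\hat\zeta$ supported in $S(\omega)$. It is complete in $|\cdot|_1$. We look for $\zeta\in Z_\omega$ with

(5.6) $\quad\hat\zeta(k)=R^1(k\omega)\hat\Psi(k),\qquad k\in S(\omega).$

*Step 1: the remainder.* Put $E_k(\zeta,\omega)=\hat\Psi(k)-\Gamma_{kk}\hat\zeta(k)$. We claim

(5.7) $\quad|E_k|\le Ca^2|k|^{-s-10}\qquad$ for $\zeta\in Z_\omega$, $k\in S(\omega)$.

Split $\zeta=\zeta^-+\zeta^+$, where $\zeta^-$ contains the modes $|l|\le|k|^{3/4}$. Then $|\zeta^-|_{s+40}\le Ca|k|^{30}$. By Lemma 5.2(a), the $k$-th coefficient of $\Psi(\zeta^-,\omega)$ obeys the bound in (5.7). The rest of $\hat\Psi(k)$ is

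$$\int_0^1\sum_l\Gamma_{kl}(\zeta^-+t\zeta^+,\omega)\,\widehat{\zeta^+}(l)\,dt .$$

Lemmas 5.1(b) and 5.2(c),(d) give the following bounds.

- The term $l=k$ differs from $\Gamma_{kk}(\zeta,\omega)\hat\zeta(k)$ by at most $C|\zeta^+|_1|\hat\zeta(k)|\le Ca^2|k|^{-3(s-1)/4-s}$.
- The terms with $l\ne k$ and $|l|\ge|k|/2$ contribute at most $Ca^2|k|^{-\gamma(s-3)-s}$.
- The terms with $|k|^{3/4}<|l|<|k|/2$ contribute at most $Ca^2|k|^{-(s-3)-3s/4}$.

By the choice of $s$, (5.7) follows.

Next let $\zeta\in Z_\omega$, $\zeta'\in Z_{\omega'}$ and $D=|\zeta-\zeta'|_1+|\omega-\omega'|$. For $k\in S(\omega)\cup S(\omega')$ with $|k||\omega-\omega'|\le\omega_0/24$ we claim

(5.8) $\quad|E_k(\zeta,\omega)-E_k(\zeta',\omega')|\le Ca|k|^{-10}D.$

The change of $\omega$ at fixed $\zeta'$ is covered by Lemma 5.2(b),(d) and $|\hat\zeta'(k)|\le a|k|^{-s}$. At fixed $\omega$, let $\tilde\Gamma$ be the mean of $\Gamma$ along the segment from $\zeta'$ to $\zeta$. The change of $E_k$ is

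$$\sum_{l\ne k}\tilde\Gamma_{kl}(\hat\zeta-\hat\zeta')(l)+(\tilde\Gamma_{kk}-\Gamma_{kk}(\zeta,\omega))\hat\zeta(k)-(\tilde\Gamma_{kk}-\Gamma_{kk}(\zeta',\omega))\hat\zeta'(k).$$

The sum is $O(a|k|^{-\gamma(s-3)}D)$ and the other two terms are $O(a|k|^{-s}D)$. This proves (5.8).

*Step 2: a contraction.* For $k\in S(\omega)$ with associated index $n$, put $\chi_k=\chi(k\omega-\beta_n)$, $\delta_k=a^{1/2}k^{-2}$ and

$$d_k=ik\omega-\lambda_n-\chi_k\,\mathrm{tr}(P_n\Gamma_{kk}),\qquad Q_k=\frac{\chi_k\,\overline{d_k}}{\max(|d_k|,\delta_k)^2}\,P_n .$$

Put $Q_k=0$ for $k\notin S(\omega)$. Let $\mathcal T_\omega\zeta$ have the Fourier coefficients $Q_kE_k$. It is $Y$-valued, because $k\mapsto-k$ conjugates all these quantities. By (5.7),

(5.9) $\quad|Q_kE_k|\le Ca^{3/2}|k|^{-s-8}.$

Thus $|\mathcal T_\omega\zeta|_s\le Ca^{3/2}$, and $\mathcal T_\omega$ maps $Z_\omega$ into itself.

Let primes denote values at $(\zeta',\omega')$, and take $k$ as in (5.8), say $k\in S(\omega)$. The formula for $Q_k'$ holds with the same $n$. The function $d\mapsto\bar d/\max(|d|,\delta_k)^2$ has Lipschitz constant $\delta_k^{-2}$, so $\|Q_k-Q_k'\|\le Ca^{-1}|k|^5D$. Hence

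$$|Q_kE_k-Q_k'E_k'|\le\|Q_k-Q_k'\||E_k|+\|Q_k'\||E_k-E_k'|\le Ca^{1/2}|k|^{-8}D.$$

For $|k||\omega-\omega'|>\omega_0/24$ the same bound follows directly from (5.9). Therefore $|\mathcal T_\omega\zeta-\mathcal T_{\omega'}\zeta'|_1\le Ca^{1/2}D$. So $\mathcal T_\omega$ has a unique fixed point $\zeta_\omega$, and

(5.10) $\quad|\zeta_\omega|_s\le Ca^{3/2},\qquad|\zeta_\omega-\zeta_{\omega'}|_1\le Ca^{1/2}|\omega-\omega'|.$

*Step 3: choice of $\omega$.* Evaluate $d_k$ at $\zeta_\omega$. For fixed $k$ and $n$, Lemma 5.2(c),(d) and (5.10) give

$$|d_k(\omega)-d_k(\omega')|\ge\tfrac12|k||\omega-\omega'|$$

on the set where $|k\omega-\beta_n|<\omega_0/4$. There $|d_k|<\delta_k$ holds on a set of measure at most $4\delta_k/|k|$. For each $k$ only $O(|k|)$ indices $n$ occur. So outside a subset of $I$ of measure $O(a^{1/2})$, the frequency $\omega$ is nonresonant and $|d_k|\ge\delta_k$ for all $k\in S(\omega)$. Take $a=4^{-j}$. By the Borel–Cantelli lemma, almost every $\omega\in I$ has this property for all large $j$.

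For such $\omega$ and $a$ the fixed point equation reads

$$d_k\hat\zeta(k)=\chi_kP_n\big(\hat\Psi(k)-\Gamma_{kk}\hat\zeta(k)\big).$$

As $\hat\zeta(k)$ lies in the range of the rank one projection $P_n$, we have $P_n\Gamma_{kk}\hat\zeta(k)=\mathrm{tr}(P_n\Gamma_{kk})\hat\zeta(k)$. The terms containing $\Gamma_{kk}$ cancel, and (5.6) follows. Since $\pm1\notin S(\omega)$, equation (5.4) now gives

$$(ik\omega-L)\hat y(k)=b\hat u(k)+\hat\Psi(k),\qquad k\in\mathbb Z .$$

The Fourier series of $y$ and $\Psi$ converge uniformly, so $(y(\omega t),u(\omega t))$ is a $2\pi/\omega$-periodic process.

*Step 4: the cost.* By (5.4) and (5.10), $(y,u)=a\,\mathrm{Re}(Xe^{it})+O(a^{3/2})$ uniformly, with $X$ as in the definition of $\Pi$. Along a process, $H-g$ is the time derivative of $\langle y^*,y\rangle$. The cost is therefore

$$\mathrm{av}\,H(y,u)=\tfrac14a^2\,\Pi(\omega,v)+o(a^2),$$

which is negative for small $a$. □

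**Corollary 5.4** Let $\Delta$ be the Dirichlet Laplacian on a bounded smooth domain in $\mathbb R^d$. Let $A=i(-\Delta)^{\kappa/2}$, $\kappa>0$, on complex $L^2$ regarded as a real space.

(a) If $\kappa\le d$, there is a $C^\infty$ problem which passes the test at $\omega=1$ although every nonzero periodic process, of any period, has positive cost.

(b) If $\kappa>d=1$, the Π-test is valid for almost every period in every problem satisfying (5.2).

*Proof:* Weyl's law gives $\mu_n\sim cn^{\kappa/d}$, so (4.1) holds in case (a). In case (b), $\mu_n=cn^\kappa$ exactly, and (5.1) holds for $0<\gamma<1-1/\kappa$. □

Remark: In their energy spaces, the wave equation corresponds to $\kappa=1$ and the hinged plate to $\kappa=2$. The Schrödinger equation also has $\kappa=2$. So, with free period and arbitrary smooth data satisfying (5.2), the test fails for the wave operator in every dimension. For the Schrödinger and plate operators it holds exactly when $d=1$.

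Remark: We have not decided the case $\kappa>d\ge2$, nor whether Theorem 4.4 holds with analytic $f$.

## References

[1] D.S. Bernstein, E.G. Gilbert, Optimal periodic control: the π test revisited, IEEE Trans. Aut. Control AC-25 (1980), 673–684.

[2] M. Berti, P. Bolle, Sobolev periodic solutions of nonlinear wave equations in higher spatial dimensions, Arch. Ration. Mech. Anal. 195 (2010), 609–642.

[3] M. Berti, P. Bolle, M. Procesi, An abstract Nash–Moser theorem with parameters and applications to PDEs, Ann. Inst. H. Poincaré Anal. Non Linéaire 27 (2010), 377–399.

[4] S. Bittanti, G. Fronza, G. Guardabassi, Periodic control: a frequency domain approach, IEEE Trans. Aut. Control AC-18 (1973), 33–38.

[5] F. Colonius, Optimal periodic control of quasilinear systems in Hilbert spaces, in: Optimal Control of Partial Differential Equations II, Birkhäuser, Basel 1987.

[6] F. Colonius, Optimal Periodic Control, Lecture Notes in Mathematics 1313, Springer-Verlag, Berlin 1988.

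[7] W. Craig, C.E. Wayne, Newton's method and periodic solutions of nonlinear wave equations, Comm. Pure Appl. Math. 46 (1993), 1409–1498.

[8] J.-M. Delort, Periodic solutions of nonlinear Schrödinger equations: a paradifferential approach, Anal. PDE 4 (2011), 639–676.

[9] J. Moser, A rapidly convergent iteration method and non-linear partial differential equations I, Ann. Scuola Norm. Sup. Pisa 20 (1966), 265–315.

[10] B. Muha, S. Schwarzacher, J.T. Webster, Range failure, resolvent growth, and resonance in partially dissipative systems, arXiv:2609.17712 (2026).

[11] A. Pazy, Semigroups of Linear Operators and Applications to Partial Differential Equations, Springer-Verlag, New York 1983.

[12] J. Prüss, On the spectrum of $C_0$-semigroups, Trans. Amer. Math. Soc. 284 (1984), 847–857.

[13] P. You, Characteristic conditions for a $C_0$-semigroup with continuity in the uniform operator topology for $t>0$ in Hilbert space, Proc. Amer. Math. Soc. 116 (1992), 991–997.
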